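# Mean tests for bounded data: when the Gaussian risk is exact, and when it can be beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a distribution with covariance $\Sigma$ on a subset of diameter $D$ of a Hilbert space, for instance the range of a kernel feature map. We study how well $n$ observations distinguish $P$ from the distributions on the same set whose mean is more than $\delta$ away. Blanchard and Fermanian obtained upper bounds of Gaussian type for bounded data and asked for lower bounds. We prove that the minimax risk at $P$ agrees asymptotically with that of the Gaussian model with covariance $\Sigma$ if and only if $n\|\Sigma\|_2/D^2\to\infty$. Nothing is assumed about the set, the distribution or the spectrum, and the result extends to two samples. We also find the separation distance at every $P$ up to numerical factors, including its dependence on the level and on a tolerance $\eta$. Finally, we solve the problem in which only $\Sigma$ and a norm bound $L$ are prescribed. There the Gaussian lower bound holds if $L^2\ge 2(\operatorname{tr}\Sigma+\eta^2)$ but is false in general, and we identify the rates that replace it.

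## 1 Introduction

Given an i.i.d. sample of $n$ bounded vectors in a separable Hilbert space $\mathcal H$, with mean $\mu$ and covariance $\Sigma$, we wish to test

$$(H_0(\eta)):\ \|\mu-\nu\|\le\eta\qquad\text{against}\qquad(H_1(\eta,\delta)):\ \|\mu-\nu\|>\eta+\delta.\tag{1}$$

The vector $\nu$ is either known or is the mean of a second sample, of size $m$. We write $\|\cdot\|_p$ for Schatten norms and put $d_*=\|\Sigma\|_2^2/\|\Sigma\|_\infty^2$.

For one Gaussian sample and a fixed error level, Blanchard and Fermanian (2021) showed that the smallest detectable value of $(\eta+\delta)^2-\eta^2$ is of order

$$\Delta_G:=\eta\sqrt{\|\Sigma\|_\infty/n}+\|\Sigma\|_2/n.\tag{2}$$

For data of norm at most $L$ they proved a similar upper bound, with additional terms involving $L$, and left the lower bound open.

The question has two readings. The first fixes $\Sigma$ and $L$ and takes the worst case over distributions, so that a lower bound may choose a convenient support. In applications to kernel methods, however, the support is imposed by the kernel and the null distribution by the problem. The second reading therefore asks whether the Gaussian bound can be improved at *some* distribution, for *some* kernel. We answer both.

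### 1.1 Relation to Gaussian signal detection

Lower bounds for (1) go back to Ingster (1993) and Baraud (2002). See Laurent, Loubes and Marteau (2012) for unequal variances, and Blanchard, Carpentier and Gutzeit (2018) for $\eta>0$. These proofs translate the null distribution by a random vector and bound the second moment of the likelihood ratio. We also use second moments, but translations are unavailable when the support is imposed.

### 1.2 Relation to kernel mean embeddings

If the observations are features $\Phi(Z_j)$, the distance between means is the maximum mean discrepancy (MMD; Gretton et al., 2012). Its worst-case rate is $n^{-1/2}$, both for testing (Kim and Schrab, 2023) and for estimation (Tolstikhin, Sriperumbudur and Schölkopf, 2016; Cribeiro-Ramallo, Kalinke and Szabó, 2026). These lower bounds do not describe the role of $\Sigma$, which matters when the kernel or the dimension varies with $n$. Results such as those of Balasubramanian, Li and Yuan (2021) measure separation in a different distance.

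The limit law of the usual U-statistic in high dimension is well understood (Wang and Xu, 2022; Huang et al., 2023). It describes one procedure, whereas a lower bound must account for all tests.

### 1.3 Relation to multinomial testing

The closest earlier results concern the feature map that sends the letters of a finite alphabet to orthonormal vectors. The MMD is then the $\ell_2$ distance. Chhor and Carpentier (2022) find the separation rate at every null distribution, at a fixed level and up to constants. The exact asymptotic risk is known for the uniform distribution on $d=o(n^2)$ letters; see Kipnis (2023) and, for chi-squared tests, Ermakov (1998). These arguments perturb individual cells, which have no counterpart for a general kernel.

### 1.4 Overview of contributions

Let $D$ be the diameter of the set in which the data lie.

1. At every distribution, the minimax risk is asymptotically the Gaussian one precisely when $n\|\Sigma\|_2/D^2\to\infty$ (Theorem 2). In this regime no test can exploit the kernel or the null distribution to beat the Gaussian separation distance, even by a constant factor.
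2. For finite samples, we determine the separation distance at every distribution as a function of the level and the tolerance (Theorem 4).
3. When $\Sigma$ and $L$ are prescribed, (2) must be replaced by $\min\{\omega,L\sqrt{\omega/n},\Delta_G\}$, where $\omega=L^2-\operatorname{tr}\Sigma-\eta^2$ (Theorem 6).

The first two lower bounds rest on a random perturbation of the density that acts on the mean like a Gaussian translation (Proposition 7).

### 1.5 Organization of the paper

Section 2 states and discusses the results. Section 3 contains their proofs, with two technical arguments postponed to Section 3.5. The symbols $\lesssim$ and $\asymp$ hide numerical factors, unless a subscript indicates otherwise. Tests may be randomized, and a supremum over an empty alternative is zero.

## 2 Main results

### 2.1 The exact risk at a given distribution

**Definition 1 (Pointwise setting).** The observations lie in a measurable space $\mathcal Z$, and $\Phi:\mathcal Z\to\mathcal H$ is a measurable map whose range has diameter $D\in(0,\infty)$. For a distribution $Q$ on $\mathcal Z$, the mean and covariance of $\Phi(Z)$ are denoted $\mu_Q$ and $\Sigma_Q$. A null distribution $P$ is given, with $\Sigma:=\Sigma_P\neq0$.

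The two-sample minimax risk at $P$ is

$$R_{n,m}(P,\delta):=\inf_T\Big\{\mathbb E_{P^{n}\otimes P^m}[T]+\sup_{\|\mu_Q-\mu_{Q'}\|>\delta}\mathbb E_{Q^n\otimes Q'^m}[1-T]\Big\}.$$

The value $m=\infty$ denotes the one-sample problem, in which there is no second sample and $Q'=P$. Since the test may depend on $P$, lower bounds on this risk apply to every composite null containing $P$.

Let $G(C,\delta)$ be the minimax sum of errors for testing $b=0$ against $\|b\|>\delta$ from one observation of $\mathcal N(b,C)$. Put

$$N:=\Big(\frac1n+\frac1m\Big)^{-1},\qquad N_*:=\frac{N\|\Sigma\|_2}{D^2}.$$

**Theorem 2.** *(i) There is a universal function $\varepsilon$, with $\varepsilon(x)\to0$ as $x\to\infty$, such that in every instance of the pointwise setting*

$$\sup_{\delta>0}\big|R_{n,m}(P,\delta)-G(\Sigma/N,\delta)\big|\le\varepsilon(N_*).$$

*(ii) Along every sequence of instances with $N\to\infty$ and $N_*$ bounded,*

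$$\liminf\ \sup_{\delta>0}\big(R_{n,m}(P,\delta)-G(\Sigma/N,\delta)\big)>0.$$

For data on a sphere, the condition $N_*\to\infty$ allows the sample size to be much smaller than $\operatorname{tr}\Sigma/\|\Sigma\|_\infty$. The proof needs no formula for $G$, but there is a simple one when no eigenvalue dominates. Let $F_{\mathcal N}$ be the standard normal distribution function.

**Corollary 3.** *If $N_*\to\infty$ and $d_*\to\infty$, then uniformly in $\delta$,*

$$R_{n,m}(P,\delta)=2F_{\mathcal N}\Big(-\frac{N\delta^2}{2\sqrt2\,\|\Sigma\|_2}\Big)+o(1).$$

For the uniform distribution on $d\to\infty$ letters, $D^2=2$ and $\|\Sigma\|_2\sim d^{-1/2}$. With one sample, we recover the condition $d=o(n^2)$ and the $\ell_2$ risk in Kipnis (2023).

### 2.2 Dependence on the level and the tolerance

Consider one sample and a vector $\nu$ with $\|\mu_P-\nu\|=\eta$. Take the infimum of those $\delta$ for which $P$ can be tested against $\{Q:\|\mu_Q-\nu\|>\eta+\delta\}$ with sum of errors at most $\alpha$. Let $\delta^*(\alpha,P,\eta)$ be the supremum of this quantity over such $\nu$.

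**Theorem 4.** *In the pointwise setting, let $\alpha\le1/4$ and $u:=\log(1/\alpha)\le n$. Define*

$$r_1:=\sqrt{\frac{u\|\Sigma\|_\infty}{n}}+\frac{Du}{n},\qquad r_2:=\frac{(u\operatorname{tr}\Sigma^2)^{1/4}}{\sqrt n}.$$

*Then, for every $\eta\ge0$,*

$$\delta^*(\alpha,P,\eta)\asymp r_1+\min\big(r_2,\ r_2^2/\eta\big).$$

The bound of Blanchard and Fermanian (2021) has this form, with $L$ in place of $D$ and $u^{1/4}r_2$ in place of $r_2$. In the pointwise setting, these two changes are thus the only possible improvements of its order. For $\eta=0$ and fixed $\alpha$, the term in $D$ is absorbed exactly when $n\gtrsim_\alpha D^2/\|\Sigma\|_2$. When $D\asymp L$, this is smaller than their sufficient sample size by a factor $\sqrt{d_*}$.

### 2.3 Prescribed covariance

We now turn to the formulation of Blanchard and Fermanian, in which all distributions under consideration share the same covariance.

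**Definition 5 (Prescribed covariance setting).** The model $\mathcal P_{\Sigma,L}$ consists of the distributions on $\{x\in\mathcal H:\|x\|\le L\}$ with covariance $\Sigma\ne0$. We denote by $\delta^*(\alpha,\Sigma,L,\eta)$ the optimal separation distance for (1) in this model, with one sample, $\nu=0$ and sum of errors at most $\alpha$.

In this model $\|\mu\|^2+\operatorname{tr}\Sigma\le L^2$. The alternative is therefore empty unless the slack $\omega:=L^2-\operatorname{tr}\Sigma-\eta^2$ is positive.

**Theorem 6.** *Let $\alpha\in(0,1)$, $n\ge2$ and $\omega>0$. Then $\delta^*=\delta^*(\alpha,\Sigma,L,\eta)$ satisfies*

$$(\eta+\delta^*)^2-\eta^2\ \asymp_\alpha\ \min\bigg\{\omega,\ \ L\sqrt{\frac{\omega}{n}},\ \ \eta\sqrt{\frac{\|\Sigma\|_\infty}{n}}+\frac{\|\Sigma\|_2}{n}\bigg\}.$$

If $L^2\ge2(\operatorname{tr}\Sigma+\eta^2)$, the minimum is of order $\Delta_G$. The Gaussian lower bound then holds for every sample size. If this condition holds for both covariances of a two-sample problem, the Gaussian two-sample lower bound follows by fixing either mean at zero.

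Without such a condition the Gaussian lower bound is false. Take $\mathcal H=\mathbb R$, $L=1$, $\eta^2=1/2$ and $\Sigma=1/2-\omega$, with $1/n\le\omega\le1/4$. Then $\delta^*\asymp_\alpha\sqrt{\omega/n}$, so every rate between $n^{-1/2}$ and $n^{-1}$ occurs.

### 2.4 Concluding remarks

**The role of the norm bound.** Theorem 4 contains a term of order $D/n$, while Theorem 6 has no such additive term. It is the cost of allowing the alternative to have a different covariance. The other terms in Theorem 4 come from alternatives with $dQ/dP\le3/2$, hence with $\Sigma_Q\preceq\frac32\Sigma$.

**Perspectives.** Three points remain open.

- Our proof of Theorem 2 uses compactness and gives no rate for $\varepsilon$.
- We determine the exact risk only for $\eta=0$ and $N_*\to\infty$.
- Theorem 6 does not track the dependence on $\alpha$.

## 3 Proofs

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma$ and $e_i$ its eigenvectors, with $\lambda_i=0$ and $e_i=0$ beyond the rank. In the pointwise setting, write

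$$\xi=\Phi(Z)-\mu_P,\qquad b_Q=\mathbb E_Q[\xi],\qquad M_Q=\mathbb E_Q[\xi\otimes\xi]=\Sigma_Q+b_Q\otimes b_Q.$$

Both $\xi$ and $\xi-b_Q$ have norm at most $D$. Independent copies under $Q$ satisfy $\mathbb E\langle\xi,\xi'\rangle^2=\|M_Q\|_2^2$. For two samples $(\xi_j)$ and $(\xi'_j)$, let

$$U=\frac{\sum_{j\ne l}\langle\xi_j,\xi_l\rangle}{n(n-1)}+\frac{\sum_{j\ne l}\langle\xi'_j,\xi'_l\rangle}{m(m-1)}-2\langle\bar\xi,\bar\xi'\rangle,$$

keeping only the first term if $m=\infty$.

We use the following standard facts. Let $\mathbb P$ be a null law of the data and $\mathbb Q$ a mixture of alternatives. Every test has sum of errors at least the overlap $|\mathbb P\wedge\mathbb Q|:=\int\min(d\mathbb P,d\mathbb Q)$. If $\Lambda=d\mathbb Q/d\mathbb P$, then

$$|\mathbb P\wedge\mathbb Q|=1-\tfrac12\mathbb E_{\mathbb P}|\Lambda-1|\ \ge\ \max\Big(1-\tfrac12\sqrt{\mathbb E_{\mathbb P}\Lambda^2-1},\ \frac1{2\mathbb E_{\mathbb P}\Lambda^2}\Big).\tag{3}$$

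Let $f$ be a random function with $|f|\le1$ and $\mathbb E_Pf=0$. Set

$$Q=\big(1+\tfrac Nnf\big)P,\qquad Q'=\big(1-\tfrac Nmf\big)P,\tag{4}$$

so that $\mu_Q-\mu_{Q'}=\mathbb E_P[f\xi]$. Let $f'$ be an independent copy of $f$, and let $\langle\cdot,\cdot\rangle_P$ be the inner product of $L^2(P)$. The mixture of the laws $Q^n\otimes Q'^m$ satisfies

$$\mathbb E_{\mathbb P}\Lambda^2\le\mathbb E\exp\big(N\langle f,f'\rangle_P\big).\tag{5}$$

Finally, some $z\in\mathcal Z$ satisfies $\|\xi(z)\|\ge D/3$. Mixing $P$ with the point mass at $z$, with weights $1-q$ and $q$, gives a law $Q$ such that

$$\|b_Q\|\ge qD/3,\qquad|P^n\wedge Q^n|\ge(1-q)^n.\tag{6}$$

### 3.1 A random perturbation of the density

The linear perturbation $h\langle g,\xi\rangle$, with $g$ standard Gaussian, moves the mean by $h\Sigma g$. It need not define a density, so we replace it by its sine. This is a random Fourier feature in the sense of Rahimi and Recht (2007).

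**Proposition 7.** *Let $\Pi$ be the projection onto the span of finitely many $e_i$, and let $\Gamma=\Pi\Sigma$. Let $g,g'$ be independent standard Gaussian vectors in this span. For $0<h\le1/D$, define*

$$f_g=\sin(h\langle g,\xi\rangle)-\mathbb E_P\sin(h\langle g,\xi\rangle),\qquad b_g=\mathbb E_P[f_g\xi].$$

*Then:*

*(a)* $\mathbb E\|b_g-h\Gamma g\|^2\le(hD)^4h^2\|\Sigma\|_2^2$;

*(b)* $\mathbb E\big(\langle f_g,f_{g'}\rangle_P-h^2\langle g,\Gamma g'\rangle\big)^2\le9(hD)^4h^4\|\Sigma\|_2^2$;

*(c)* $\mathbb E\exp(x\langle f_g,f_{g'}\rangle_P)\le\exp(7x^2h^4\|\Sigma\|_2^2)$ *whenever* $|x|h^2\|\Gamma\|_\infty\le1/4$.

*Proof.* Write $l_g=h\langle g,\xi\rangle$ and $\rho_g=\sin l_g-l_g$. For two points $z,z'$, put

$$c=h^2\langle\Pi\xi,\Pi\xi'\rangle,\qquad p=e^{-h^2\|\Pi\xi\|^2/2},\qquad p'=e^{-h^2\|\Pi\xi'\|^2/2}.$$

The Gaussian characteristic function gives

$$\mathbb E_g[\rho_g(z)\rho_g(z')]=c(1-p)(1-p')+pp'(\sinh c-c).$$

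Since $|c|\le(hD)^2\le1$, this is at most $(hD)^4|c|$ in absolute value.

We have $b_g-h\Gamma g=\mathbb E_P[\rho_g\xi]$. Its expected squared norm is thus at most $(hD)^4\,\mathbb E|c\,\langle\xi,\xi'\rangle|$, and (a) follows from the Cauchy–Schwarz inequality.

For (b), write $f_g=l_g+J\rho_g$, where $J$ is the centering projection in $L^2(P)$. The second moment operators of $l_g$ and $J\rho_g$ have Hilbert–Schmidt norms at most $h^2\|\Sigma\|_2$ and $(hD)^4h^2\|\Sigma\|_2$, respectively. Independent random elements $\phi,\phi'$ with second moment operators $K,K'$ satisfy $\mathbb E\langle\phi,\phi'\rangle^2=\operatorname{tr}KK'\le\|K\|_2\|K'\|_2$. Apply this to the three terms of $\langle f_g,f_{g'}\rangle_P$ other than $\langle l_g,l_{g'}\rangle_P=h^2\langle g,\Gamma g'\rangle$.

For (c), we use the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). It states that, for a smooth Lipschitz $F$ with $\mathbb EF(g)=0$, a convex $\psi$ and an independent copy $\gamma$ of $g$,

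$$\mathbb E\psi(F(g))\le\mathbb E\psi\big(\tfrac\pi2\langle\nabla F(g),\gamma\rangle\big).$$

The function $\langle f_g,f_{g'}\rangle_P$ is odd in $g$, and its gradient in $g$ is odd in $g'$. We may therefore apply the inequality in each variable in turn:

$$\mathbb E\exp(x\langle f_g,f_{g'}\rangle_P)\le\mathbb E\exp\big(\tfrac{\pi^2}4x\langle\gamma,B\gamma'\rangle\big).$$

Here $B=B(g,g')$ is given by

$$\langle v,Bv'\rangle=h^2\operatorname{Cov}_P\big(\langle v,\xi\rangle\cos l_g,\ \langle v',\xi\rangle\cos l_{g'}\big).$$

Thus $|\langle v,Bv'\rangle|\le h^2\|\Gamma^{1/2}v\|\,\|\Gamma^{1/2}v'\|$, so $B=h^2\Gamma^{1/2}K\Gamma^{1/2}$ for a contraction $K$. By Hölder's inequality, $\|B\|_p\le h^2\|\Gamma\|_p$ for $p=2,\infty$.

The singular values $\sigma_i$ of $\frac{\pi^2}4xB$ therefore satisfy $\sigma_i^2\le1/2$. Integrating in $\gamma,\gamma'$ gives $\prod_i(1-\sigma_i^2)^{-1/2}\le\exp\sum_i\sigma_i^2$. Since $\pi^4/16\le7$, this proves (c). ∎

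### 3.2 Proof of Theorem 2 and Corollary 3

This proof uses the upper bound of Theorem 4, which is established independently in Section 3.3.

Rescale $\Phi$ so that $\|\Sigma\|_2=1$. Then $D\ge1$, $N_*=N/D^2$ and $\lambda_i\le i^{-1/2}$. The Gaussian problem amounts to observing $\beta+\zeta$, with $\zeta\sim\mathcal N(0,\Sigma)$, and testing $\beta=0$ against $\|\beta\|^2>N\delta^2$.

Put $W^G=\|\beta+\zeta\|^2-\operatorname{tr}\Sigma$. For $v\in\mathcal H$, $|w|\le1/4$ and $y=v+2w\beta$, diagonalization gives

$$\log\mathbb Ee^{\langle v,\beta+\zeta\rangle+wW^G}=\langle v,\beta\rangle+w\|\beta\|^2+\frac12\sum_{p\ge1}(2w)^{p-1}\langle y,\Sigma^py\rangle+\frac12\sum_{p\ge2}\frac{(2w)^p}{p}\operatorname{tr}\Sigma^p.\tag{7}$$

In particular, $\log\mathbb E\exp(\pm(W^G-\|\beta\|^2)/8)\le(2\|\beta\|^2+1)/48$. Thresholding $W^G$ at $N\delta^2/2$ yields

$$G(\Sigma/N,\delta)\le3e^{-N\delta^2/48}.\tag{8}$$

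**Proof of (ii).** Assume $n\le m$ by symmetry, and let $N_*\le A$. For a fixed $x>0$, take $q=x/n$ in (6) and $\delta=xD/(4n)$. Then $\liminf R_{n,m}(P,\delta)\ge e^{-x}$. Since $N\ge n/2$, we also have $N\delta^2\ge x^2/(64A)$. The claim follows from (8) by choosing $x$ large.

**A limit experiment.** For (i), it suffices to show that every sequence of instances and values of $\delta$ with $N_*\to\infty$ has a subsequence along which $R_{n,m}-G\to0$. One can then define $\varepsilon(x)$ as the supremum of $|R_{n,m}-G|$ over all instances with $N_*\ge x$.

Extract a subsequence such that $\lambda_i\to\ell_i$ for every $i$ and $N\delta^2\to t\in[0,\infty]$. If $t=\infty$, both risks tend to zero, by (8) and by Theorem 4 applied to each sample. So let $t<\infty$, and put

$$I=\{i:\ell_i>0\},\qquad\tau^2=1-\sum_i\ell_i^2.$$

For $a\in\ell^2(I)$ and $s\ge\|a\|^2$, write $r=s-\|a\|^2$. Take independent variables $Y_i\sim\mathcal N(a_i,\ell_i)$, $i\in I$, and $W_0\sim\mathcal N(r,2\tau^2)$. Let $\mathbb L_{a,s}$ be the law on $\mathbb R^I\times\mathbb R$ of $(Y,W)$, where

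$$W=W_0+\sum_{i\in I}(Y_i^2-\ell_i).$$

The series converges almost surely, so observing $(Y,W)$ is equivalent to observing $(Y,W_0)$. Write $\mathbb L_0=\mathbb L_{0,0}$, and let $\mathbb L_\pi$ be the mixture under a prior $\pi$. We will show that both risks converge to

$$\mathcal R:=\sup\big\{|\mathbb L_0\wedge\mathbb L_\pi|:\ \pi(s\ge t)=1\big\}.$$

If $d_*\to\infty$, then $I=\emptyset$, $\tau=1$ and $\mathcal R=2F_{\mathcal N}(-t/(2\sqrt2))$. Corollary 3 will therefore follow as well.

In the bounded model, put $\beta=\sqrt N(\mu_Q-\mu_{Q'})$ and

$$S=\big((\sqrt N\langle\bar\xi-\bar\xi',e_i\rangle)_{i\in I},\ NU\big).$$

In the Gaussian model, put $S=((\langle\beta+\zeta,e_i\rangle)_{i\in I},W^G)$. The next lemma, proved in Section 3.5, is a joint version of the limit theorems mentioned in Section 1.2.

**Lemma 8.** *Suppose that $\|\beta\|^2\to s$ and $\langle\beta,e_i\rangle\to a_i$ for all $i\in I$. In the bounded model, suppose also that $\|\Sigma_Q-\Sigma\|_2+\|\Sigma_{Q'}-\Sigma\|_2\to0$. Then, in both models, $S$ converges in law to $\mathbb L_{a,s}$. Moreover, $(a,s)\mapsto\mathbb L_{a,s}$ is weakly continuous for coordinatewise convergence of $(a,s)$.*

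**Upper bound.** Fix $\epsilon>0$. As in the multinomial case (Kipnis, 2023), we first remove the alternatives to which the limit theorem does not apply.

The feature $\xi\otimes\xi$ takes values in the space of Hilbert–Schmidt operators and has diameter at most $2D^2$. Under $P$, its covariance has Hilbert–Schmidt norm at most $(\mathbb E\langle\xi,\xi'\rangle^4)^{1/2}\le D^2$. Apply Theorem 4 with $\eta=0$ to each sample, once with the feature $\xi$ and once with $\xi\otimes\xi$. Its upper bound also covers zero covariance, and a constant feature needs no test.

We obtain a constant $K>t$ and a test $T_0$ with sum of errors at most $\epsilon$ against all pairs for which $Q$ or $Q'$ violates

$$4N\|b_Q\|^2\le K,\qquad N\|M_Q-\Sigma\|_2^2\le KD^2.\tag{9}$$

For the remaining pairs, $\|\beta\|^2\le K$ and the covariance condition of Lemma 8 holds. In the Gaussian model, (8) provides a test $T_0$ against $\|\beta\|^2>K$.

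The set $\Theta=\{(a,s):\|a\|^2\le s,\ t\le s\le K\}$ is compact for coordinatewise convergence. The payoff $\mathbb L_0\phi+\mathbb L_\pi(1-\phi)$ is affine and continuous both in the prior $\pi$ on $\Theta$ and in the continuous test $\phi$. Its infimum over such $\phi$ is $|\mathbb L_0\wedge\mathbb L_\pi|$. Since the priors form a compact convex set, the minimax theorem (Sion, 1958) gives a continuous $\phi$ with

$$\mathbb L_0\phi+\sup_\Theta\mathbb L_{a,s}(1-\phi)\le\mathcal R+\epsilon.$$

Every sequence of alternatives not handled by $T_0$ has a subsequence to which Lemma 8 applies, with limit parameter in $\Theta$. The test $\max(T_0,\phi(S))$ therefore has risk at most $\mathcal R+3\epsilon+o(1)$, in either model.

**Simplification of the prior.** For the lower bound, we claim that the supremum defining $\mathcal R$ may be restricted to priors with finitely many atoms, each satisfying

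$$a\text{ has finite support},\qquad s>t,\qquad r=0\text{ if }\tau=0.\tag{10}$$

We use the parameters $(a,r)$ and modify $\pi$ in four steps.

1. If $\tau=0$, the laws with $r>0$ are carried by the $\mathbb L_0$-null set $\{W_0>0\}$. Moving their prior mass to a point with $r=0$ and $s\ge t$ does not decrease the overlap.
2. If $\tau>0$, add a small constant to $r$. Otherwise $1\in I$, and we move $a_1$ away from zero by a small constant. Now $s>t$, and the cost in total variation is uniformly small.
3. Set $a_i=0$ for $i>k$. This amounts to redrawing $(Y_i)_{i>k}$ from the null law while keeping $W_0$. That operation preserves $\mathbb L_0$, so it does not decrease the overlap. For large $k$, the event $s>t$ still has prior probability close to one, and we condition on it.
4. The resulting finite-dimensional family is continuous in total variation, so the prior can be discretized.

**Realization of one atom.** Fix $(a,s)$ satisfying (10). If $r>0$, choose $k\to\infty$ slowly enough that $\sum_{i\le k}\lambda_i^2\to1-\tau^2$. Then choose a finite $k'$ such that

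$$\Gamma=\sum_{k<i\le k'}\lambda_i\,e_i\otimes e_i\qquad\text{satisfies}\qquad\|\Gamma\|_2\to\tau.$$

Note that $\|\Gamma\|_\infty\to0$. Apply Proposition 7 with $h=4\sqrt{r/N}/\tau$, for which $hD\to0$. In (4), take

$$f=\frac1{\sqrt N}\sum_i\frac{a_i}{\lambda_i}\langle e_i,\xi\rangle+\frac14f_g.$$

If $r=0$, omit all terms involving $g$ or $r$, here and below. We have $|f|\le O(D/\sqrt N)+1/2\le1$ eventually. Moreover, by Proposition 7(a),

$$\beta=\sum_ia_ie_i+\beta_g,\qquad\beta_g:=\tfrac14\sqrt N\,b_g=\frac{\sqrt r}{\tau}\Gamma g+o_{\mathbb P}(1).$$

Since $\operatorname{Var}\|\Gamma g\|^2=2\operatorname{tr}\Gamma^4\to0$, we have $\|\beta_g\|^2\to r$ in probability. The projection of $\beta_g$ onto $e_1,\dots,e_k$ tends to zero in probability. Also, $\sup_z\mathbb E_gf(z)^2=O(D^2/N)$, so that

$$\mathbb E_g\big\|\mathbb E_P[f\,\xi\otimes\xi]\big\|_2^2=\mathbb E\big[f(Z)f(Z')\langle\xi,\xi'\rangle^2\big]=O(D^2/N)\to0.$$

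Hence $\|M_Q-\Sigma\|_2+\|M_{Q'}-\Sigma\|_2\to0$ in probability.

Condition $g$ on an event of probability tending to one on which these three convergences are uniform. Let $\mathbb Q$ be the resulting mixture and $\Lambda$ its likelihood ratio. Since $s>t$, the mixture is eventually supported on the alternative. By Lemma 8, $S$ converges in law to $\mathbb L_{a,s}$ under $\mathbb Q$.

To apply (5), expand

$$N\langle f,f'\rangle_P=\sum_i\frac{a_i^2}{\lambda_i}+\sum_i\frac{a_i}{\lambda_i}\langle e_i,\beta_g+\beta_{g'}\rangle+\frac N{16}\langle f_g,f_{g'}\rangle_P.$$

The middle sum tends to zero uniformly on the conditioning event. By Proposition 7(b), the last term is $r\tau^{-2}\langle g,\Gamma g'\rangle+o_{\mathbb P}(1)$. It converges in law to $\mathcal N(0,r^2/\tau^2)$, because $\|\Gamma\|_\infty\to0$. Its exponential is uniformly integrable, by Proposition 7(c) with $x=N/8$. Therefore

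$$\limsup\mathbb E_{\mathbb P}\Lambda^2\le\exp\Big(\sum_i\frac{a_i^2}{\ell_i}+\frac{r^2}{2\tau^2}\Big)=\mathbb L_0\Lambda_\infty^2,\qquad\Lambda_\infty:=\frac{d\mathbb L_{a,s}}{d\mathbb L_0}.\tag{11}$$

In the Gaussian model, take $\beta=\sum_ia_ie_i+(\sqrt r/\tau)\Gamma g$, conditioned in the same way. The second moment of the likelihood ratio is then $\mathbb E\exp\big(\sum_ia_i^2/\lambda_i+r\tau^{-2}\langle g,\Gamma g'\rangle\big)$, and (11) holds again.

**Lower bound.** Inequality (11) forces $\Lambda$ to be asymptotically a function of $S$. This way of using a sharp second moment comes from small subgraph conditioning (see Janson, 1995). For bounded continuous $\psi$, the convergence of $S$ under $\mathbb P$ and $\mathbb Q$ gives

$$\limsup\mathbb E_{\mathbb P}(\Lambda-\psi(S))^2\le\mathbb L_0\Lambda_\infty^2-2\,\mathbb L_{a,s}\psi+\mathbb L_0\psi^2=\mathbb L_0(\Lambda_\infty-\psi)^2.$$

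The right-hand side can be made arbitrarily small. Applying this to each atom of a finite prior with weights $\pi_j$, we get

$$\limsup\mathbb E_{\mathbb P}\Big|\sum_j\pi_j\Lambda_j-1\Big|\le\mathbb L_0\Big|\sum_j\pi_j\Lambda_{\infty,j}-1\Big|.$$

By (3), the risk in either model is at least $|\mathbb L_0\wedge\mathbb L_\pi|-o(1)$. Taking the supremum over $\pi$ completes the proof. ∎

### 3.3 Proof of Theorem 4

Write $\theta=\mu_P-\nu$, so that the alternative is $\|\theta+b_Q\|>\eta+\delta$. We will use the relation $\sqrt{\eta^2+x^2}-\eta\asymp\min(x,x^2/\eta)$.

**Lower bound.** Take $q=u/(2n)$ in (6), and let $\theta$ point in the direction of $b_Q$. The overlap is at least $2^{-u}>\alpha$, so $\delta^*\ge Du/(6n)$.

By (3) and $\alpha\le1/4$, any mixture with $\mathbb E_{\mathbb P}\Lambda^2<e^{u/2}$ has overlap larger than $\alpha$. If $\sqrt{u\lambda_1/n}\ge Du/n$, take

$$f=\tfrac12\sqrt{u/(n\lambda_1)}\,\langle e_1,\xi\rangle,\qquad\theta=\eta e_1.$$

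Then $|f|\le1/2$ and $n\langle f,f\rangle_P=u/4$. The mean moves by $\frac12\sqrt{u\lambda_1/n}\,e_1$. Together with the previous bound, this shows that $\delta^*\gtrsim r_1$ in all cases.

It remains to treat the case $r_2\ge6r_1$. Apply Proposition 7 with $\|\Gamma\|_2\ge\|\Sigma\|_2/2$ and $h=\sqrt u/(nr_2)$. Then

$$hD\le\tfrac16,\qquad nh^2\lambda_1\le\tfrac1{36},\qquad n^2h^4\|\Sigma\|_2^2=u,\qquad h\|\Sigma\|_2=r_2.$$

By the Paley–Zygmund inequality, $h\|\Gamma g\|\ge r_2/4$ with probability at least $3/16$. By part (a), $\|b_g-h\Gamma g\|>r_2/8$ with probability at most $64/6^4<1/16$. Since $b_{-g}=-b_g$, the event

$$\{\|b_g\|\ge r_2/8,\ \langle\theta,b_g\rangle\ge0\}$$

has probability at least $1/16$. Condition $g$ on it and take $f=f_g/5$. By (5), Jensen's inequality and part (c),

$$\mathbb E_{\mathbb P}\Lambda^2\le(256\,e^{7u})^{1/25}\le e^{11u/25}.$$

All these alternatives satisfy $\|\theta+b_Q\|^2\ge\eta^2+(r_2/40)^2$. Hence $\delta^*\gtrsim\min(r_2,r_2^2/\eta)$.

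**Upper bound.** The alternative is empty when $\delta\ge D$. We may thus assume $n\ge Cu$ for a large numerical constant $C$. For a positive operator $M$, put

$$V(M)=\frac{\sqrt u\,\|M\|_2+u\|M\|_\infty}{n}+\frac{D^2u^2}{n^2},$$

so that $V(\Sigma)\asymp r_1^2+r_2^2$.

We use Theorem 3.4 of Houdré and Reynaud-Bouret (2003). For a bounded, symmetric, degenerate kernel $H$ and $x\ge1$, it states that with probability at least $1-6e^{-x}$,

$$\Big|\sum_{j\ne l}H(Z_j,Z_l)\Big|\lesssim n\sqrt x\,\|H\|_{L^2}+nx\|H\|_{L^2\to L^2}+\sqrt n\,x^{3/2}\sup_z\|H(z,\cdot)\|_{L^2}+x^2\sup|H|.$$

For $H=\langle\xi-b_Q,\xi'-b_Q\rangle$ under $Q$, the four norms are at most $\|M_Q\|_2$, $\|M_Q\|_\infty$, $D\|M_Q\|_\infty^{1/2}$ and $D^2$. Bernstein's inequality bounds the linear part of $U$ by a multiple of $\|b_Q\|V(M_Q)^{1/2}$. Thus, with probability at least $1-\alpha/8$,

$$\big|U-\|b_Q\|^2\big|\le\tfrac12\|b_Q\|^2+C_1V(M_Q).$$

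Since $M_Q$ may be much larger than $\Sigma$, we need to estimate $V(M_Q)$. The following is proved in Section 3.5.

**Proposition 9.** *If $n\ge Cu$, there is a statistic $\widehat V$ such that, under every $Q$, we have $V(M_Q)\le\widehat V\lesssim V(M_Q)$ with probability at least $1-\alpha/8$.*

With probability at least $1-\alpha/4$, the statistic $2U+2C_1\widehat V$ is at least $\|b_Q\|^2$ under $Q$, and at most $C_2V(\Sigma)$ under $P$. This gives a test against $\|b_Q\|^2>C_2V(\Sigma)$ with both errors at most $\alpha/4$.

If $\eta>0$, we add a second test. Put $\psi_j=\frac{u}{2nr_1}\langle\theta/\eta,\xi_j\rangle$, so that $|\psi_j|\le1/2$ and $\mathbb E_P\psi_j^2\le u/(4n)$. The product $E=\prod_j(1-\psi_j)^{-1}$ satisfies

$$\mathbb E_P[E]\le(1+2\mathbb E_P\psi_1^2)^n\le e^{u/2},\qquad\mathbb E_Q[E^{-1}]\le e^{-5u}\quad\text{if }\langle\theta,b_Q\rangle\ge10\eta r_1.$$

Rejecting when $E>e^{3u}$ again gives both errors at most $\alpha/4$.

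Reject when either test does. A distribution covered by neither test satisfies

$$\|\theta+b_Q\|^2\le\eta^2+20\eta r_1+C_2V(\Sigma),$$

and hence $\|\theta+b_Q\|-\eta\lesssim r_1+\min(r_2,r_2^2/\eta)$. ∎

### 3.4 Proof of Theorem 6

Write $\Delta=(\eta+\delta)^2-\eta^2$, and let $\Delta^*$ correspond to $\delta^*$. Below, $c\le1/16$ is a sufficiently small constant depending only on $\alpha$.

**Upper bounds.** The alternative is empty if $\Delta\ge\omega$, so let $\Delta<\omega$.

The variable $L^2-\|X\|^2$ lies in $[0,L^2]$, so its variance is at most $L^2$ times its mean. This mean is at least $\omega$ under the null and less than $\omega-\Delta$ under the alternative. Compare its empirical mean with $\omega-\Delta/2$. By Chebyshev's inequality, both errors are at most $4L^2\omega/(n\Delta^2)$.

The statistic $U$ computed from the $X_j$ has mean $\|\mu\|^2$ and variance at most $4\|\mu\|^2\lambda_1/n+4\|\Sigma\|_2^2/n^2$. Comparing it with $\eta^2+\Delta/2$ gives errors at most $16(\Delta_G^2/\Delta^2+\Delta_G/\Delta)$. This proves the three upper bounds.

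**Lower bound in the directions orthogonal to $e_1$.** Let $\kappa^2=\sum_{i\ge2}\lambda_i^2$, and assume $\kappa>0$. We show that

$$\Delta^*\ge\Delta:=c\min(\omega,\kappa/n).\tag{12}$$

We use the coordinates $e_i$ with $\lambda_i>0$. For a vector $x$ and a summable sequence $v\ge0$, let $\mathsf C(x,v)$ be the law with independent coordinates taking the values $\pm\sqrt{x_i^2+v_i}$ and having means $x_i$. Its covariance is $\operatorname{diag}(v)$, and its squared norm is constant, equal to $\|x\|^2+\sum_iv_i$.

Let $\sigma_i$ be independent uniform signs, and put

$$q=\frac{\Delta}{L^2-\eta^2}\le\frac cn,\qquad v_i=\frac{\lambda_i}{1-q},\qquad b=\frac{\sqrt\Delta}{\kappa}\sum_{i\ge2}\sigma_i\lambda_ie_i.$$

Then $\|b\|^2=\Delta$ and $b_i^2\le v_i$. Writing $b^2=(b_i^2)_i$, define

$$P=(1-q)\,\mathsf C(\eta e_1,v)+q\,\mathsf C(\eta e_1,0),$$

$$Q_\sigma=(1-q)\,\mathsf C(\eta e_1+b,\ v-b^2)+q\,\mathsf C\big(\eta e_1+b,\ \tfrac{1-q}{q}b^2\big).$$

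Both laws have covariance exactly $\Sigma$. Their first components have squared norm $\eta^2+\operatorname{tr}\Sigma/(1-q)\le L^2$, because $\Delta\le\omega$. Their second components have squared norms $\eta^2$ and $\eta^2+\Delta/q=L^2$. So both laws belong to $\mathcal P_{\Sigma,L}$.

Discarding the second components changes each sample law by at most $nq\le c$ in total variation. The likelihood ratio between the first components is $\prod_{i\ge2}(1+b_ix_i/v_i)$, which converges in $L^2$. For the corresponding mixture,

$$\mathbb E\Lambda^2=\mathbb E\prod_{i\ge2}\Big(1+\frac{b_ib_i'}{v_i}\Big)^n\le\prod_{i\ge2}\cosh\Big(\frac{nb_i^2}{v_i}\Big)\le\exp\Big(\frac{n^2\Delta^2}{2\kappa^2}\Big)\le e^{c^2/2}.$$

By (3), the overlap exceeds $\alpha$ for small $c$. This proves (12).

**Lower bound in the direction $e_1$.** Since $\|\Sigma\|_2\le\lambda_1+\kappa$, it remains to prove

$$\Delta^*\gtrsim_\alpha\min\Big\{\omega,\ L\sqrt{\omega/n},\ \eta\sqrt{\lambda_1/n}+\lambda_1/n\Big\}.\tag{13}$$

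**Lemma 10.** *If $\omega\le\lambda_1$ and $\Delta\le\omega/8$, there are $P,Q\in\mathcal P_{\Sigma,L}$ with means $\eta e_1$ and $(\eta+\delta)e_1$ such that*

$$\chi^2(Q,P)\le\frac{2\delta^2}{\lambda_1}+\frac{16\Delta^2}{L^2\omega}.$$

*Proof.* Let $q=\omega/(4L^2)\le1/4$, and define $A>0$ by $(1-q)A^2=\eta^2+\lambda_1-\omega/8$. For $x\in\{\eta,\eta+\delta\}$, draw $X$ as follows.

- With probability $q$, it is symmetric on $\{0,\pm Le_1\}$ and is nonzero with conditional probability $\frac12+4(x^2-\eta^2)/\omega$.
- Otherwise its coordinates are independent. The first takes the values $\pm A$ and has mean $x/(1-q)$. For $i\ge2$, coordinate $i$ is uniform on $\pm\sqrt{\lambda_i/(1-q)}$.

The two-point law on $\pm A$ exists because $1-q$ times its variance equals

$$\lambda_1-\frac\omega8-\frac{q\eta^2}{1-q}-\frac{x^2-\eta^2}{1-q}\ \ge\ \frac58\lambda_1-\frac43(x^2-\eta^2)>0.$$

Here we used $q\eta^2/(1-q)\le\omega/4$. In the second case, $\|X\|^2\le(L^2-\omega)/(1-q)\le L^2$. Moreover, $\mathbb EX=xe_1$ and $\mathbb E\langle X,e_1\rangle^2=x^2+\lambda_1$, so the covariance is $\Sigma$.

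The $\chi^2$ divergence between two laws on the same two points is the squared difference of their means divided by the reference variance. By joint convexity,

$$\chi^2(Q,P)\le\frac{8\delta^2}{5\lambda_1}+q\,\frac{64\Delta^2}{\omega^2},$$

which gives the claim. ∎

If $\omega\le\lambda_1$, take $\Delta$ equal to $c$ times the minimum in (13). Then $\delta^2\le c\lambda_1/n$, so $n\chi^2(Q,P)\le2c+16c^2$. Now (13) follows from (3).

If $\omega>\lambda_1$, we apply the lemma on a smaller interval. Put

$$L_1=\sqrt{\eta^2+\lambda_1+\omega},\qquad a=\min(L_1-\eta,\sqrt{2\lambda_1}),\qquad a'=2\lambda_1/a.$$

Since $L_1^2-\eta^2\ge2\lambda_1$, we have $a\le a'\le L_1+\eta$. On the real line, take variance $\lambda_1$, radius $L'=(a+a')/2$ and tolerance $\eta'=(a'-a)/2$. The slack is then $aa'-\lambda_1=\lambda_1$.

For $\delta=c\min(L_1-\eta,\sqrt{\lambda_1/n})\le ca$, we have

$$(\eta'+\delta)^2-\eta'^2\le\delta a'\le\min(\lambda_1/8,\ 2L'\delta).$$

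The lemma gives two laws with $\chi^2\le66\delta^2/\lambda_1\le66c^2/n$. Translate them by $\eta-\eta'$, so that they are supported in $[\eta-a',\eta+a]\subset[-L_1,L_1]$. Append independent symmetric coordinates $\pm\sqrt{\lambda_i}$ for $i\ge2$. The resulting laws belong to $\mathcal P_{\Sigma,L}$ and have means $\eta e_1$ and $(\eta+\delta)e_1$. Hence

$$\Delta^*\ge(\eta+\delta)^2-\eta^2\ge c^2\min\big(\omega,\ \eta\sqrt{\lambda_1/n}+\lambda_1/n\big),$$

which implies (13). ∎

### 3.5 Additional proofs

**Proof of Lemma 8.** Consider first the Gaussian model. In (7), let $v$ be a fixed finite combination of the $e_i$, $i\in I$. Since $\lambda_i\le i^{-1/2}$ and $\|y\|$ is bounded,

$$\langle y,\Sigma^py\rangle\to\sum_{i\in I}\ell_i^p(v_i+2wa_i)^2\quad(p\ge1),\qquad\operatorname{tr}\Sigma^p\to\sum_i\ell_i^p\quad(p\ge3),$$

while $\operatorname{tr}\Sigma^2=1$. By dominated convergence, (7) tends to the log-Laplace transform of $\mathbb L_{a,s}$. This limit is continuous in $(a,s)$ because $\ell_i\to0$, which proves the last assertion. The limit is unchanged if $\Sigma$ is replaced by a covariance $\widetilde\Sigma$ with $\|\widetilde\Sigma-\Sigma\|_2\to0$.

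Next consider two Gaussian samples with the same means and covariances as the bounded ones. In terms of the unbiased sample covariances,

$$NU=N\|\bar\xi-\bar\xi'\|^2-\tfrac Nn\operatorname{tr}\widehat\Sigma-\tfrac Nm\operatorname{tr}\widehat\Sigma'.$$

Both traces have variance $O(1/N)$ and may be replaced by their means. The previous case applies with $\widetilde\Sigma=\frac Nn\Sigma_Q+\frac Nm\Sigma_{Q'}$.

We pass to bounded samples by Lindeberg's replacement method, as in Rotar (1979). Replace the centered observations $\zeta_j$, one at a time, by Gaussian vectors with the same covariance. A fixed finite linear combination of the coordinates of $S$ is affine in each $\zeta_j$. For an observation of the first sample, the part depending on $\zeta_j$ is $(\sqrt N/n)A_j$, where

$$A_j=\Big\langle y+\sum_{l\ne j}c_l\zeta_l,\ \zeta_j\Big\rangle,\qquad\|y\|=O(1),\quad\sum_lc_l^2=O(1),\quad\max_lc_l^2=O(1/N).$$

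The sum runs over both samples.

Each $\zeta_j$ is either Gaussian or bounded by $D\ge1$, and its covariance has bounded Hilbert–Schmidt norm. For any positive $C$ with $\|C\|_2=O(1)$ and any $l\ne j$, it follows that

$$\mathbb E\langle\zeta_j,C\zeta_j\rangle=O(1),\qquad\mathbb E\langle\zeta_j,C\zeta_j\rangle^2=O(D^2),\qquad\mathbb E\langle\zeta_j,\zeta_l\rangle^4=O(D^4).$$

Conditioning on $\zeta_j$, we get $\mathbb EA_j^2=O(1)$ and $\mathbb EA_j^4=O(D^2+D^4/N)=O(D^2)$. Thus $\mathbb E|A_j|^3=O(D)$.

The first two conditional moments agree at each replacement. The first sample therefore changes the characteristic function by $O(n(\sqrt N/n)^3D)=O(D/\sqrt N)$ in total, which tends to zero. The second sample is treated identically. ∎

For Proposition 9, we need a matrix Chernoff bound whose dimensional factor is a squared Hilbert–Schmidt norm. We obtain it by subtracting the diagonal of the Gram matrix in the usual trace argument.

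**Lemma 11.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. with norm at most one, and let $A=n\mathbb E[\xi\otimes\xi]$. For $x\ge3$,*

$$\mathbb P\Big(\Big\|\sum_j\xi_j\otimes\xi_j\Big\|_\infty>x\Big)\le4\|A\|_2^2\,e^{2\|A\|_\infty-x}.$$

*Proof.* By approximation with finite-rank projections, we may assume that the dimension is finite. Let $K$ be the Gram matrix of the $\xi_j$, and set

$$\Xi=\sum_j\big((e^K)_{jj}-e^{K_{jj}}\big)=\operatorname{tr}\big(e^{\sum_j\xi_j\otimes\xi_j}-\mathrm{Id}\big)-\sum_j\big(e^{\|\xi_j\|^2}-1\big).$$

The operator $B=n\mathbb E[e^{\xi\otimes\xi}-\mathrm{Id}]$ satisfies $0\preceq B\preceq2A$. For independent symmetric matrices $H_j$, Lemma 3.4 of Tropp (2012) states that $\mathbb E\operatorname{tr}e^{\sum_jH_j}\le\operatorname{tr}\exp(\sum_j\log\mathbb Ee^{H_j})$. Consequently,

$$\mathbb E\,\Xi\le\operatorname{tr}(e^B-\mathrm{Id}-B)\le2\|A\|_2^2\,e^{2\|A\|_\infty}.$$

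The $j$-th summand of $\Xi$ is the integral of the nonnegative function $t\mapsto e^t-e^{K_{jj}}(1+t-K_{jj})$ against the spectral measure of $K$ at coordinate $j$. In particular $\Xi\ge0$.

Suppose that $\lambda=\|K\|_\infty\ge3$, with unit eigenvector $v$. Since $K_{jj}\le1$, the $j$-th summand is at least $v_j^2(e^\lambda-e\lambda)$. Thus $\Xi\ge e^\lambda/2$, and Markov's inequality concludes the proof. ∎

**Proof of Proposition 9.** Write $M=M_Q$ and $\widehat M=\frac1n\sum_j\xi_j\otimes\xi_j$. Apply Lemma 11 to the vectors $\xi_j/D$, using $\|A\|_2^2\le u\exp(2\|A\|_2/\sqrt u)$. Also apply the scalar lower Chernoff bound along a top eigenvector of $M$. With probability at least $1-\alpha/16$,

$$\tfrac12\|M\|_\infty-C\frac{D^2u}{n}\ \le\ \|\widehat M\|_\infty\ \lesssim\ \|M\|_\infty+\frac{\|M\|_2}{\sqrt u}+\frac{D^2u}{n}.$$

To estimate $F=\|M\|_2$, form $k\asymp u$ disjoint blocks of size $2p$, with $p\asymp n/u$. Within a block, the statistic $p^{-2}\sum_{j\le p<l}\langle\xi_j,\xi_l\rangle^2$ has mean $F^2$ and variance at most

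$$\frac2p\,\mathbb E\langle\xi,M\xi\rangle^2+\frac1{p^2}\,\mathbb E\langle\xi,\xi'\rangle^4\le\frac{2D^2F^3}{p}+\frac{D^4F^2}{p^2}.$$

Its square root lies in $[F/2-50D^2/p,\ 3F]$ with probability at least $3/4$. The upper end follows from Markov's inequality. The lower end is trivial if $F<100D^2/p$, and follows from Chebyshev's inequality otherwise.

By Hoeffding's inequality, the median $\widehat F$ of these square roots lies in the same interval with probability at least $1-\alpha/16$. A sufficiently large multiple of $(\sqrt u\,\widehat F+u\|\widehat M\|_\infty)/n+D^2u^2/n^2$ is the required statistic. ∎
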